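# The Optimal Error of Detail-Free Peer Prediction Under Weak LLM Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Pang, Zhu and Liu score crowd workers by the correlation left in their labels after conditioning on an LLM label held by the requester. Their bound on the gain from manipulation is linear in two residual dependencies: between a worker's LLM label and the truth, and between two workers' LLM labels. We determine how small this gain can be made by any mechanism that does not know the workers' signal distribution and keeps a fixed penalty for lazy reporting. We consider two workers, $q$ answer options, and the limit of many questions.

Under the original additive assumptions, a linear error is unavoidable. The answer changes when the first dependence has small *relative* size $\beta$ and the second has maximal correlation at most a fixed $\rho<1$. The optimal error is then zero for $q=2$, and it is $\exp(-\Theta(\beta^{-1/(q-2)}))$ for every fixed $q\ge3$. Both bounds come from reductions to the coin problem for branching programs, in which the answer options serve as memory states.

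## 1 Introduction

Requesters pay for human labels, but workers can obtain plausible labels from a large language model (LLM) at almost no cost. These labels agree with one another, so they defeat methods that treat agreement as evidence of effort. Zhang, Pang, Zhu and Liu [1] let the requester draw an LLM label $Z$ and reward only the agreement that remains given $Z$. They call this the *conditioned correlated agreement (CA) mechanism*.

Their guarantee against arbitrary manipulation rests on two assumptions. Given $Z$, each worker's LLM label must be almost independent of the ground truth $Y$. Given $Y$ and $Z$, the workers' LLM labels must be almost independent of each other. The *error*, meaning the most that workers can gain over truthful reporting, is then at most linear in the violations. However, their experiments find both kinds of dependence in real LLMs.

*Must every mechanism pay linearly for these violations?*

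In this paper, we find the **optimal error over all detail-free mechanisms**, those that are not told the workers' signal distribution. We treat two workers and require a fixed penalty for lazy reporting, since a constant score has no error. The upper bounds are for the limit of many questions. The lower bounds hold for any number of questions.

If violations are measured additively, as in [1], a linear error is necessary (Proposition 4.5). The hard instances use rare LLM outputs that are decisive when they occur. We therefore consider the case where $Y$ changes the probability of each LLM label by a factor within $1\pm\beta$. The workers' LLM labels may have any fixed conditional maximal correlation $\rho<1$. The mechanism knows $\beta$ and $\rho$. As $\beta\to0$, Theorem 4.1 gives the following.

| Number $q$ of answer options | Optimal error |
|---|---|
| $q=2$ | $0$ |
| fixed $q\ge3$ | $\exp(-\Theta(\beta^{-1/(q-2)}))$ |
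| $q=\omega(\log(1/\beta))$ and $q=\beta^{-o(1)}$ | $\beta^{3+o(1)}$ |
| $q\ge C\beta^{-2}$ | $\Theta(\beta^2)$ |

For $q\ge3$, conditioned CA has error $\Omega(\beta+\rho)$ on the same class. Near-independence between the workers' LLMs is therefore unnecessary, provided the human signals are correlated strongly enough. Dependence on the truth has a cost that is set by the number of answer options.

## 2 Related Work

Our starting point is [1], which builds on correlated agreement [2] and conditional mutual information [3]. Its Theorem 4.3 gives the linear upper bound. Its Proposition 4.4 states a quadratic lower bound for conditioned CA alone. Gao, Wright and Leyton-Brown [4] show that coordination on cheap signals can defeat peer prediction. Yu and Zhang [5] audit reports against the requester's cheap signals. Their guarantee for general strategies assumes mutually independent sources. Zheng, Yu and Chen [6] and Kong [7] prove limits on multi-task peer prediction without cheap signals. Kong's argument, like ours, exploits a spare answer option.

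Our treatment of correlated cheap signals draws on the tensorization of maximal correlation [8] and its extension to no-signaling boxes by Beigi and Gohari [9]. Our case $\beta=0$ is a bounded, continuous variant of their monotonicity inequality. Building a payment from a supremum over chains of deviations follows Rochet [10].

The coin problem asks a machine with few states to detect a small bias. The gap between two and three states goes back to Koplowitz [11]. The constant-width bounds are due to Brody and Verbin [12] and Steinberger [13]; see also [14]. The matching programs use AND–OR amplification, as in [15]. Braverman, Garg and Zamir [16] treat larger widths. We claim no new bound for the coin problem. Our contribution is the pair of reductions, including the mechanism that turns a memory lower bound into an incentive guarantee.

## 3 Model

We use the model of [1]. Two agents answer i.i.d. questions with answer set $\Sigma=\{0,\dots,q-1\}$.

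**Signals** A question has ground truth $Y$. Agent $i$ has a full-effort signal $X_i$ and a cheap signal $Z_i$, and the principal has a cheap signal $Z$. An *environment* is a law of these $\Sigma$-valued variables under which $X_1$, $X_2$ and $(Z,Z_1,Z_2)$ are independent given $Y$.

**Strategies** On each question, agent $i$ reports $\hat X_i=\theta_i(X_i,Z_i)\in\Sigma$, using fresh private randomness. Truth-telling is denoted by $\tau$. A *no-effort* strategy ignores $X_i$. A *lazy-reporting* strategy $\nu_i$ with effort $p_i\in[0,1]$ plays $\tau$ with probability $p_i$ and a no-effort strategy otherwise.

**Principal Information** A *detail-free mechanism* scores an agent by an arbitrary real function of the law of $(\hat X_1,\hat X_2,Z)$. This covers the expected score of every rule on finitely many questions, as well as limits of such rules. Within an environment, we write the score as $S(\theta_1,\theta_2)$.

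For $\beta\in[0,1]$ and $\rho\in[0,1)$, let $\mathcal C_q(\beta,\rho)$ be the class of environments that satisfy the following for all $(y,z)$ of positive probability.

**Assumption 3.1.** For all $i$ and $z_i$, we have $|\Pr(z_i\mid y,z)-\Pr(z_i\mid z)|\le\beta\Pr(z_i\mid z)$.

**Assumption 3.2.** Given $(y,z)$, the maximal correlation of $Z_1$ and $Z_2$ is at most $\rho$. That is, $\operatorname{Cov}(u(Z_1),v(Z_2))\le\rho\sqrt{\operatorname{Var}u(Z_1)\operatorname{Var}v(Z_2)}$ for all $u,v$.

The assumptions of [1] define a class $\mathcal A_q(\epsilon,\epsilon')$ by
$$|\Pr(z_i,y\mid z)-\Pr(z_i\mid z)\Pr(y\mid z)|\le\epsilon',$$
$$|\Pr(z_1,z_2\mid y,z)-\Pr(z_1\mid y,z)\Pr(z_2\mid y,z)|\le\epsilon .$$
If all the probabilities $\Pr(y\mid z)$ and $\Pr(z_i\mid y,z)$ are at least $c$, these imply our assumptions with $\beta=\epsilon'/c^2$ and $\rho=\epsilon/c^2$.

### 3.1 Objectives and Problem Statement

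We measure the human correlation in excess of $\rho$ by
$$G_\rho=\sum_z\Pr(z)\max_{f,g:\Sigma\to[0,1]}\Big[4\operatorname{Cov}(f(X_1),g(X_2)\mid z)-2\rho\operatorname{Var}(f(X_1)\mid z)-2\rho\operatorname{Var}(g(X_2)\mid z)\Big].$$
The measure used in [1] is $I_{\rm TVD}(X_1;X_2\mid Z)=\sum_{z,x,x'}\Pr(z)|\Delta_{x,x',z}|$, where $\Delta_{x,x',z}=\Pr(x,x'\mid z)-\Pr(x\mid z)\Pr(x'\mid z)$. The two measures satisfy
$$\tfrac2q I_{\rm TVD}-\rho\le G_\rho\le I_{\rm TVD}.$$
For the left inequality, let $f$ indicate the row of $\Delta_{\cdot,\cdot,z}$ with the largest $\ell_1$ norm, and let $g$ indicate its positive entries.

**Definition 3.3.** On a class of environments, a mechanism has *error* $\hat\epsilon\ge0$ if, for every environment and all strategies,
$$S(\theta_1,\theta_2)\le S(\tau,\tau)+\hat\epsilon .$$
It has *slack* $\eta$ if, for every environment and all lazy-reporting strategies,
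$$S(\tau,\tau)-S(\nu_1,\nu_2)\ge(1-p_1p_2)(G_\rho-\eta).$$

This is a quantitative form of $\hat\epsilon$-information monotonicity: lazy reporting strictly loses whenever $G_\rho>\eta$. **Our goal is to determine $\operatorname{opt}_q(\beta,\rho,\eta)$, the infimum of the error over detail-free mechanisms with slack $\eta$ on $\mathcal C_q(\beta,\rho)$.**

No mechanism can guarantee a strict loss when $G_\rho=0$. Indeed, rescaling $f$ and $g$ to have equal variances shows that $X_1,X_2$ then have maximal correlation at most $\rho$ given each $z$. Replace $(Z_1,Z_2)$ by a fresh draw from the law of $(X_1,X_2)$ given $Z$. The new environment lies in $\mathcal C_q(0,\rho)$, and reporting the cheap signals reproduces the truthful law.

## 4 Our Method

Conditioned CA rewards even a little help from the LLM. Let $Z$ be constant and let $Y$ be a uniform sign. Each agent independently sees $Y$ or a third label, "unsure", with equal probability. Let $Z_i=Y\xi_i$, where the signs $\xi_1,\xi_2$ have mean $\beta$ and correlation $\rho$ and are independent of the rest. Replacing "unsure" by $Z_i$ raises $I_{\rm TVD}$ from $1/4$ to at least $(1+2\beta+\rho)/4$.

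Our mechanism gives agents credit in advance for any sequence of such manipulations, less a small fee for each one. Performing a manipulation can then save at most one fee. We call it the *bracket mechanism*. It has two steps.

**Build the scoring functions.** For row-stochastic matrices, say that $\tilde A$ is *$\beta$-close* to $A$ if $|\tilde A-A|\le\beta A$ entrywise. For $f:\Sigma\to[0,1]$, let $\overline Af(x)$ and $\underline Af(x)$ be the maximum and minimum of $(\tilde Af)(x)$ over such $\tilde A$. Define sets of *brackets* by
$$\mathcal B_0=\{(f,f):f\in[0,1]^\Sigma\},\qquad \mathcal B_{t+1}=\{(\underline Af^-,\overline Af^+):(f^-,f^+)\in\mathcal B_t,\ A\text{ stochastic on }\Sigma\}.$$

**Compute the bonus, penalty and fee.** Let
$$\Phi(u,v)=4uv-2\rho(1-u)^2-2\rho(1-v)^2 .$$
Fix a fee $\hat\epsilon\ge0$. For a law $\pi$ of $(\hat X_1,\hat X_2)$, put
$$F(\pi)=\sup\Big\{\mathbb E_\pi\Phi\big(f^+(\hat X_1),g^+(\hat X_2)\big)-\Phi\big(\mathbb E_\pi f^-(\hat X_1),\mathbb E_\pi g^-(\hat X_2)\big)-t\hat\epsilon\Big\},\tag{1}$$
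where the supremum is over $t\ge0$ and $(f^-,f^+),(g^-,g^+)\in\mathcal B_t$. Both agents receive $\sum_z\Pr(z)F(\pi_z)$, where $\pi_z$ is the law of the reports given $Z=z$.

### 4.1 Theoretical Insights

Our main result is the following. All proofs are in Appendix C.

**Theorem 4.1.** *Fix $\rho\in[0,1)$ and $0<\eta<1-\rho$, and write $\operatorname{opt}=\operatorname{opt}_q(\beta,\rho,\eta)$.*

*(a) If $\beta=0$, or if $q=2$ and $\beta\le\eta/32$, then $\operatorname{opt}=0$, and this value is attained.*

*(b) For fixed $q\ge3$, as $\beta\to0$, $\operatorname{opt}=\exp(-\Theta(\beta^{-1/(q-2)}))$.*

*(c) If $\beta\to0$ with $q=\omega(\log(1/\beta))$ and $q=\beta^{-o(1)}$, then $\operatorname{opt}=\beta^{3+o(1)}$.*

*(d) There is a constant $C$ such that $\operatorname{opt}=\Theta(\beta^2)$ as $\beta\to0$ with $q\ge C\beta^{-2}$.*

*The constants depend only on $\rho$ and $\eta$, and in (b) also on $q$.*

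A *program* of width $q$ and length $N$ has $q$ states and a fixed start state. It reads $N$ coin flips, updates its state after each by a time-dependent rule, and outputs a bit from its final state. The rules may use fresh randomness. Let $\operatorname{Adv}_q(N,\beta)$ be the largest difference in the probability of output $1$ between a fair coin and a coin with heads probability $(1+\beta)/2$.

#### 4.1.1 Sufficient Conditions for a Small Error

**Theorem 4.2.** *Let $\kappa=\sup_{t\ge0}(32\operatorname{Adv}_q(t,\beta)-t\hat\epsilon)$. On $\mathcal C_q(\beta,\rho)$, the bracket mechanism has error $\hat\epsilon$ and slack $\kappa+\hat\epsilon$, and $G_\rho\le S(\tau,\tau)\le G_\rho+\kappa$. In particular,*
$$32\operatorname{Adv}_q(N,\beta)+32/N\le\eta\quad\Longrightarrow\quad\operatorname{opt}_q(\beta,\rho,\eta)\le32/N.\tag{2}$$

Intuitively, the variance discount in $\Phi$ cancels the correlation between the cheap signals. This lets us bracket each agent separately, so the relevant width is $q$ rather than $q^2$. A bracket can be wide only if some program detects the bias. If that takes many steps, the fees exceed the credit.

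#### 4.1.2 Necessity of the Error

Let $\beta>0$ and $b=\beta/2$. Take $Y$ uniform on $\{0,1\}$, and let $Z,Z_1,Z_2\in\{0,1\}$ independently equal $Y$ with probability $(1+b)/2$. Thus the principal and the agents sample the same weak LLM. Let $W(H)$ be the environment in which both $X_i$ are drawn from the channel $H(\cdot\mid Y)$, and put $d(H)=H(1\mid1)-H(1\mid0)$.

For $0<\delta\le1/4$, let $H^*$ be the binary channel that flips $Y$ with probability $\delta$. Let $\nu^p$ report truthfully with probability $p$ and report $0$ otherwise.

**Proposition 4.3.** *Every $W(H)$ lies in $\mathcal C_q(\beta,0)$ and has $G_\rho\ge(1-b^2)d(H)^2-\rho$. Suppose a program of width $q$ and length $N$, reading copies of $Z_1$ that are independent given $Y$, outputs $Y$ with probability at least $1-\delta$ for each value of $Y$. Then every detail-free mechanism with error $\hat\epsilon$ on the environments $W(H)$ satisfies*
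$$S(\tau,\tau)-S(\nu^0,\nu^0)\le(N+1)\hat\epsilon\qquad\text{in }W(H^*).$$

The idea is that manipulated reports in one environment are truthful reports in another. A chain of such environments runs a program whose state is the agent's label. Each deviation in the chain uses just one LLM label per agent and question.

For fixed $q$, the bound persists even if monotonicity is required only when the humans are informative.

**Theorem 4.4.** *Let $q\ge3$, $p\in[0,1)$ and $K=\ln\frac1{(1-p)\delta^2}$. Every detail-free mechanism with error $\hat\epsilon$ on $\{W(H):d(H)\ge p-2\delta\}$ satisfies*
$$S(\tau,\tau)-S(\nu^p,\nu^p)\le\hat\epsilon\,\exp\big(8qK\beta^{-1/(q-2)}\big)\qquad\text{in }W(H^*).$$

In particular, with three answer options and any $\beta>0$, zero error on this class leaves $\nu^p$ unpenalized, however small $\delta$ is.

#### 4.1.3 The Additive Assumptions

Theorem 4.3 of [1] gives error $(\epsilon+2\epsilon')q^2+2\epsilon'q^3$. The cubic term can be removed, and the rest is optimal up to a constant. Here slack is measured with $\rho=0$.

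**Proposition 4.5.** *On $\mathcal A_q(\epsilon,\epsilon')$, the score $I_{\rm TVD}(\hat X_1;\hat X_2\mid Z)$ has error and slack $3q^2(\epsilon+2\epsilon')$. Every detail-free mechanism with slack $1/8$ on this class has error at least*
$$\tfrac1{16}\min\{1,\lfloor q/2\rfloor^2\max(\epsilon,\epsilon')\}.$$

Up to a factor of two, this score is conditioned CA with a learned scoring function. The optimal error at slack $1/8$ is therefore $\Theta(q^2(\epsilon+\epsilon'))$ whenever $3q^2(\epsilon+2\epsilon')\le1/8$.

**Remark 4.6.** The function $F$ lies in $[0,8]$ and is $12$-Lipschitz in $\ell_1$. The score is thus $32$-Lipschitz in the law of $(\hat X_1,\hat X_2,Z)$. Evaluating it on the empirical law of $m$ questions changes its expectation by at most $32\sqrt{q^3/m}$. Both inequalities of Definition 3.3 then hold up to an additive $64\sqrt{q^3/m}$.

## 5 Conclusion

For small additive violations, conditioned CA is optimal among detail-free mechanisms up to a constant factor. For small relative violations and unlimited questions, it is far from optimal. Any fixed $\rho<1$ can be handled by discounting variance, and the remaining error is governed by the number of flips a $q$-state program needs to detect bias $\beta$. The optimal dependence on a finite number of questions remains open.

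## A Limitations

First, our lower bounds concern joint deviations, as does Proposition 4.4 of [1]. They do not address unilateral incentives.

Second, the lower bounds cover learned scoring functions, but not a principal who is told the sign pattern of $\Delta$ in each environment, as Theorem 4.3 of [1] assumes. In Section 4.1.2, the principal may know the entire law of $(Y,Z,Z_1,Z_2)$.

Third, the bracket mechanism needs bounds on $\beta$ and $\rho$. We make no claim about its running time or about the values of these parameters for current LLMs.

## B Preliminary

We collect the facts about programs that we need. A randomized program is a mixture of deterministic ones, and $\operatorname{Adv}_q(N,\beta)$ is nondecreasing in $N$.

**Lemma B.1.** *If $\tilde A_t$ is $\beta$-close to the $q\times q$ matrix $A_t$ for each $t$, and $f\in[0,1]^q$, then*
$$\|\tilde A_1\cdots\tilde A_Nf-A_1\cdots A_Nf\|_\infty\le\operatorname{Adv}_q(N,\beta).$$

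*Proof.* The case $\beta=0$ is trivial. Otherwise, the matrices $A_t\pm(\tilde A_t-A_t)/\beta$ are stochastic. Use the plus sign on heads and the minus sign on tails. The average transition is $A_t$ for the fair coin and $\tilde A_t$ for the biased coin. From the final state $x$, output $1$ with probability $f(x)$. ∎

The next bound is known [12, 13]. For completeness, we prove it using the collision and random restriction ideas of those papers.

**Lemma B.2.** *For $q\ge2$ and every integer $L\ge1$,*
$$\operatorname{Adv}_q(N,\beta)\le(4L)^{q-2}\beta+(q-2)N(3/4)^L .$$

*Proof.* **Two states.** Let $A_t,\tilde A_t$ be the transitions under the fair and biased coins. Then $\tilde A_t$ is $\beta$-close to $A_t$. Let $f$ be the output rule, $v_t=A_{t+1}\cdots A_Nf$, and $w_t=|v_t(1)-v_t(0)|$. With $c_t=|A_t(1,1)-A_t(0,1)|$, we have $w_{t-1}=c_tw_t$. Row $x$ of $\tilde A_t-A_t$ has the form $(-r,r)$, where
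$$|r|\le\beta\min\{A_t(x,0),A_t(x,1)\}\le\beta(1-c_t).$$
Hence $\|(\tilde A_t-A_t)v_t\|_\infty\le\beta(w_t-w_{t-1})$. The advantage is the absolute value of an entry of $\sum_t\tilde A_1\cdots\tilde A_{t-1}(\tilde A_t-A_t)v_t$, so it is at most $\beta$.

**Removing one state.** Let $q\ge3$. We may assume $4L\beta\le1$. Take a deterministic optimal program that accepts the biased coin more often.

Working backwards, order the states at time $t$ by their acceptance probability under the biased coin, breaking ties arbitrarily. At each state at time $t-1$, swap the two outgoing edges if necessary so that heads leads to a weakly higher state. This preserves acceptance under the fair coin and does not decrease it under the biased coin.

If both transition maps of a step are now bijections, they coincide, because one dominates the other pointwise. Delete such steps by relabeling states. Each remaining step has a non-injective map.

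Independently freeze each flip, with probability $1/2$, to a uniform value. Fair unfrozen flips reproduce the fair coin. Unfrozen flips with heads probability $(1+2\beta)/2$ reproduce the biased coin. Each step is frozen to a non-injective map with probability at least $1/4$. Except with probability $N(3/4)^L$, every $L$ consecutive steps contain such a step.

In that event, cut the program after these steps and include the output in the last block. There are at most $N$ blocks, each of length at most $L$. At most $q-1$ states are reachable at each boundary, including the start and the output. Changing the coin multiplies each transition probability of a block by a factor in
$$[(1-2\beta)^L,(1+2\beta)^L]\subseteq[1-4L\beta,1+4L\beta].$$
Lemma B.1 gives $\operatorname{Adv}_q(N,\beta)\le\operatorname{Adv}_{q-1}(N,4L\beta)+N(3/4)^L$. Induction completes the proof. ∎

Only Theorem 4.1(c) uses the following result.

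**Theorem B.3** ([16]). *Consider distinguishing heads probabilities $1/2\pm n^{-c}$ from $n$ flips with success probability $2/3$. For fixed $c<1/3$, width $O(\log n)$ suffices. For fixed $c>1/3$, deterministic programs need width $n^{\Omega(1)}$.*

## C Proofs

### C.1 Sufficiency

*Proof of Theorem 4.2.* On $[0,1]^2$, the function $\Phi$ is concave in each argument, and its partial derivatives lie in $[0,8]$. For $[0,1]$-valued variables $U,V$,
$$\mathbb E\Phi(U,V)-\Phi(\mathbb EU,\mathbb EV)=4\operatorname{Cov}(U,V)-2\rho(\operatorname{Var}U+\operatorname{Var}V).\tag{3}$$

**Bound the error.** Fix the strategies, and condition on $Z=z$ throughout. Let $A(x,\cdot)$ be the law of $\theta_1(x,Z_1)$, and let $A_y(x,\cdot)$ be its law given $Y=y$. By Assumption 3.1, $A_y$ is $\beta$-close to $A$. Define $B$ and $B_y$ in the same way for agent 2.

Take two brackets in $\mathcal B_t$, and put $U=f^+(\hat X_1)$ and $V=g^+(\hat X_2)$. Given $\omega=(y,x_1,x_2)$, the pair $(Z_1,Z_2)$ has law $\Pr(\cdot\mid y,z)$. Averaging out the private randomness preserves the covariance of $U,V$ and does not increase their variances. Assumption 3.2 therefore gives
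$$\operatorname{Cov}(U,V\mid\omega)\le\tfrac\rho2\big(\operatorname{Var}(U\mid\omega)+\operatorname{Var}(V\mid\omega)\big).$$
By (3) and the monotonicity of $\Phi$, the bonus satisfies
$$\mathbb E[\Phi(U,V)\mid\omega]\le\Phi\big(A_yf^+(x_1),B_yg^+(x_2)\big)\le\Phi\big(\overline Af^+(x_1),\overline Bg^+(x_2)\big).$$
For the penalty, $\mathbb E[f^-(\hat X_1)\mid\omega]=A_yf^-(x_1)\ge\underline Af^-(x_1)$, and likewise for agent 2. Hence
$$\Phi\big(\mathbb Ef^-(\hat X_1),\mathbb Eg^-(\hat X_2)\big)\ge\Phi\big(\mathbb E\,\underline Af^-(X_1),\mathbb E\,\underline Bg^-(X_2)\big).$$
Thus the brackets $(\underline Af^-,\overline Af^+)$ and $(\underline Bg^-,\overline Bg^+)$ earn at least as much on truthful reports, before fees. They lie in $\mathcal B_{t+1}$, so they cost one more fee. Taking the supremum and averaging over $z$ gives $S(\theta_1,\theta_2)\le S(\tau,\tau)+\hat\epsilon$.

**Bound the truthful score.** By (3), the terms of (1) with $t=0$ give $S(\tau,\tau)\ge G_\rho$.

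Suppose $(f^-,f^+)\in\mathcal B_t$ is built from $f$ using $A_1,\dots,A_t$, and put $f^0=A_t\cdots A_1f$. The extrema defining $\overline A$ and $\underline A$ can be chosen row by row. So each of $f^\pm$ has the form $\tilde A_t\cdots\tilde A_1f$, with $\tilde A_j$ $\beta$-close to $A_j$. Lemma B.1 gives $\|f^\pm-f^0\|_\infty\le\operatorname{Adv}_q(t,\beta)$, and the same holds for $g$.

Replacing the four functions in (1) by $f^0$ and $g^0$ changes the expression by at most $32\operatorname{Adv}_q(t,\beta)$. By (3), $S(\tau,\tau)\le G_\rho+\kappa$.

**Bound the slack.** Suppose one agent plays a no-effort strategy. Replace her full-effort signal by a constant. The reports keep their law, and the new environment lies in the class and has $G_\rho=0$. By the first two steps, the score is at most $\kappa+\hat\epsilon$.

Under lazy reporting, each expression in (1) is convex in $p_1$ for fixed $p_2$, because the bonus is affine and the penalty is concave. The same holds with the agents exchanged. Suprema and averages preserve separate convexity. Comparing with the four corners of $[0,1]^2$ gives
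$$S(\nu_1,\nu_2)\le p_1p_2S(\tau,\tau)+(1-p_1p_2)(\kappa+\hat\epsilon).$$
Together with $S(\tau,\tau)\ge G_\rho$, this proves the slack bound.

Finally, take $\hat\epsilon=32/N$. The terms with $t\ge N$ in the definition of $\kappa$ are nonpositive, so $\kappa\le32\operatorname{Adv}_q(N,\beta)$. This proves (2). ∎

### C.2 Necessity

*Proof of Proposition 4.3.* We have $\Pr(z_i\mid y,z)=(1\pm b)/2$ and $\Pr(z_i\mid z)=(1\pm b^2)/2$. Since $b\le1/2$, their ratio lies in
$$\left[\frac{1-b}{1+b^2},\frac1{1-b}\right]\subseteq[1-\beta,1+\beta].$$
Also, $Z_1$ and $Z_2$ are independent given $(Y,Z)$. Thus $W(H)\in\mathcal C_q(\beta,0)$. To bound $G_\rho$, let $f$ and $g$ indicate label $1$, and use $\operatorname{Var}(Y\mid Z)=(1-b^2)/4$.

Let $S^*(H)$ be the truthful score in $W(H)$. Suppose both agents play $\theta$, and let $H'(\cdot\mid y)$ be the law of $\theta(X_1,Z_1)$ given $Y=y$. The two reports and $Z$ are independent given $Y$. Their joint law is therefore the truthful law in $W(H')$, and
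$$S^*(H')\le S^*(H)+\hat\epsilon.\tag{4}$$

Identify the program's states with $\Sigma$, with start state $0$. Each update rule is a strategy. Starting from the constant channel $H_0$, apply (4) once for each step.

One more strategy reaches $H^*$ exactly. Let $\alpha_y$ be the probability of output $1$ given $Y=y$, so that $\alpha_0\le\delta$ and $\alpha_1\ge1-\delta$. Let $\phi$ be the affine map with $\phi(\alpha_0)=\delta$ and $\phi(\alpha_1)=1-\delta$. Its slope lies in $(0,1]$, so it maps $[0,1]$ into itself. Compute the output $o$ and report $1$ with probability $\phi(o)$, and $0$ otherwise.

Hence $S^*(H^*)-S^*(H_0)\le(N+1)\hat\epsilon$. The score of $(\nu^0,\nu^0)$ in $W(H^*)$ is $S^*(H_0)$. ∎

*Proof of Theorem 4.4.* Put $L=2K\beta^{-1/(q-2)}$. Then $K>2$ and $L>4$. A *test* is a program that starts in state $0$ and, in its last step, either fires or does not and returns to state $0$.

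**Amplify the bias.** We build a level-$j$ test on $j+1$ states. Write its firing probabilities under the two values of $Y$ as $a_j$ and $(1-\sigma_j)a_j$, with $\sigma_j>0$.

The level-0 test reads one flip. If the flip equals a chosen value, it fires with probability $1/2$. Thus $a_0=(1+b)/4$ and $\sigma_0=2b/(1+b)\ge b$.

The level-$(j+1)$ test runs the level-$j$ test $R=\lceil L/a_j\rceil$ times. If a run fires, it waits in one extra state until the end and does not fire. If no run fires, it fires with probability $1/2$. Its firing probabilities are
$$\tfrac12(1-a_j)^R\quad\text{and}\quad\tfrac12(1-a_j+\sigma_ja_j)^R .$$
Since $1-a\ge e^{-2a}$ on $[0,1/2]$, induction shows that every $a_j$ lies in $[e^{-2L-2},1/2]$. Moreover,
$$1-\sigma_{j+1}\le(1-\sigma_ja_j)^R\le e^{-L\sigma_j}.$$
Using $1-e^{-x}\ge\frac12\min\{1,x\}$, we obtain $\sigma_j\ge\min\{1/2,(L/2)^jb\}$. Therefore
$$L\sigma_{q-3}\ge\min\{L/2,K^{q-2}\}\ge K,\qquad\text{so}\qquad1-\sigma_{q-2}\le e^{-K}.$$
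Choose the value at level 0 so that the level-$(q-2)$ test fires more often when $Y=1$.

**Undo the lazy strategy.** Let $H_0$ be the channel of the reports under $\nu^p$ in $W(H^*)$. It is supported on $\{0,1\}$, with $H_0(1\mid1)=p(1-\delta)$ and $H_0(1\mid0)=p\delta$.

Make label $1$ absorbing. On the other $q-1$ labels, run the level-$(q-2)$ test $\lceil\ln(1/\delta)/a_{q-2}\rceil$ times, and move to label $1$ when it fires. Given $Y=1$, the final label is $1$ with probability at least $1-\delta$. Given $Y=0$, this probability is at most
$$p\delta+(1+\ln(1/\delta))e^{-K}\le p\delta+(1-p)\delta=\delta .$$
One more strategy reaches $H^*$, as in the previous proof.

Every channel along the way has $H(1\mid1)\ge p(1-\delta)$ and $H(1\mid0)\le\delta$. Thus $d(H)\ge p-2\delta$, and (4) applies at each step. Each of the $q-1$ nested repetition counts is at most $Le^{2L+2}+1\le e^{4L}$. The chain therefore has at most $e^{4qL}$ steps, and $S^*(H^*)-S^*(H_0)\le e^{4qL}\hat\epsilon$. ∎

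### C.3 The Optimal Error

*Proof of Theorem 4.1.* Put $\gamma=1-\rho-\eta$ and $\delta=\gamma/16$. If $\beta^2\le\gamma$, then slack $\eta$ forces
$$S(\tau,\tau)-S(\nu^0,\nu^0)\ge(1-b^2)(1-2\delta)^2-\rho-\eta\ge\gamma/2\qquad\text{in }W(H^*).\tag{5}$$

(a) We have $\operatorname{Adv}_q(t,0)=0$, and Lemma B.2 gives $\operatorname{Adv}_2(t,\beta)\le\beta$ for all $t$. Apply Theorem 4.2 with $\hat\epsilon=0$.

(b) The lower bound follows from (5) and Theorem 4.4 with $p=0$. For the upper bound, take
$$L=\Big\lfloor\tfrac14\big(\eta/(64\beta)\big)^{1/(q-2)}\Big\rfloor,\qquad N=\lfloor(4/3)^{L/2}\rfloor .$$
Lemma B.2 gives $32\operatorname{Adv}_q(N,\beta)+32/N\le\eta/2+o(1)$. Now apply (2).

(c) For the lower bound, fix $0<c<1/3$ and let $n=\lceil(4/\beta)^{1/c}\rceil$. Adding noise turns the coin $1/2\pm\beta/4$ into $1/2\pm n^{-c}$. Take the program of Theorem B.3 and threshold a constant number of runs to obtain error probability $\delta$. The result has length $O(n)$ and width $O(\log(1/\beta))\le q$. Proposition 4.3 and (5) give $\operatorname{opt}=\Omega(\beta^{1/c})$.

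For the upper bound, fix $1/3<c'<c<1/2$ and let $N=\lfloor\beta^{-1/c}\rfloor$. Suppose $\operatorname{Adv}_q(N,\beta)>\eta/64$. Thresholding a constant number of runs distinguishes the fair and biased coins with both error probabilities at most $0.1$. This uses width $O(q)$ and length $n=\Theta(N)$.

For small $\beta$, we have $s:=n^{-c'}\ge\beta$. Pass each flip through the channel that sends heads probability $x$ to
$$\frac12+\frac\beta4+\frac\beta{4s}\Big(x-\frac12\Big).$$
This turns the coins $1/2\pm s$ into our biased and fair coins. Some fixing of the randomness keeps the sum of the two error probabilities at most $0.2$. The resulting deterministic program has width $n^{o(1)}$, which contradicts Theorem B.3.

Hence (2) gives $\operatorname{opt}=O(\beta^{1/c})$. Let $c\to1/3$ in both bounds.

(d) Pinsker's inequality gives $\operatorname{Adv}_q(N,\beta)\le\beta\sqrt N$. Apply (2) with $N=\lfloor(\eta/(64\beta))^2\rfloor$. Conversely, a majority vote over $N=O(\beta^{-2}\ln(1/\delta))$ flips has error probability at most $\delta$ and uses $N+1$ states. Apply Proposition 4.3 and (5). ∎

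### C.4 The Additive Assumptions

*Proof of Proposition 4.5.* **Upper bound.** Given $z$, replace $\Pr(z_1,z_2\mid y,z)$ by the product of its marginals. Then replace each $\Pr(z_i\mid y,z)$ by $\Pr(z_i\mid z)$. These steps change the joint law by at most $q^2\epsilon+2q^2\epsilon'$ in $\ell_1$.

Under the new law, the reports are independent garblings of $X_1$ and $X_2$ given $z$. By data processing, their $I_{\rm TVD}$ is at most the truthful value. It is zero if either agent plays a no-effort strategy. Since $I_{\rm TVD}$ is $3$-Lipschitz in each conditional law, both bounds hold in the original environment up to $3q^2(\epsilon+2\epsilon')$.

The score is convex in each $p_i$, and the truthful score is at least $G_0$. The slack bound follows as in Theorem 4.2.

**Lower bound.** Let $h=\lfloor q/2\rfloor$ and $s=\min\{1,h^2\max(\epsilon,\epsilon')\}$, and assume $s>0$. Put $N=\lceil1/s\rceil$ and $a_t=t/(2N)$. For $t<N$, let $s_t=(a_{t+1}-a_t)/(1-a_t)\le s$, and let $s_N=0$.

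We define environments indexed by $t=0,\dots,N$, with $Z$ constant. Fix two disjoint blocks of $h$ labels, one for each bit value. The variables $Y,Z_1,Z_2$ are independent uniform draws from the blocks specified by bits $D,D_1,D_2$.

- If $\epsilon'\ge\epsilon$, let $D$ be uniform. When $D=0$, set all $X_i$ and $D_i$ to $0$. When $D=1$, draw them as independent bits with means $a_t$ and $s_t$, respectively. The first additive condition holds with $s_t/(4h^2)\le\epsilon'$, and the second holds exactly.
- If $\epsilon>\epsilon'$, let $X_1=X_2=D$ have mean $a_t$. Independently, let $D_1=D_2$ have mean $s_t$. The first condition holds exactly, and the second holds with $s_t/h^2\le\epsilon$.

In both cases, reporting $X_i\vee D_i$ in environment $t$ reproduces the truthful law of environment $t+1$. Environment $0$ has constant reports, and environment $N$ has $G_0\ge1/4$. Slack $1/8$ therefore gives $1/8\le N\hat\epsilon\le2\hat\epsilon/s$. ∎
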